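# The main Bahadur-Kiefer theorem for regression quantiles with many parameters

Claude

*Autonomous unpublished manuscript*

The Bahadur-Kiefer process is extended to regression quantiles, with a centring that reduces to $k/(n+1)$ for a single sample. For independent continuous observations and any convex penalty or constraint, its mean square at a fixed level is at most the expected weighted absolute error of the fitted probabilities. No condition on the dimension is needed for this. We then consider correctly specified linear models with $p$ parameters, regular densities, nearly balanced leverages and well spread weights. For these, Kiefer's ratio theorem holds over the levels $k/(n+1)$, with $\log(n/p)$ in place of $\log n$, provided $\log(n/p)/\log\log n\to\infty$. The convergence is in probability for general arrays and almost sure for nested designs. Strong approximations are not used.

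AMS 2020 subject classifications. 62G30, 60F15, 62J05.

Key words and phrases. Bahadur-Kiefer process, regression quantiles, increasing dimension, strong law.

Running head: Bahadur-Kiefer theorem in high dimension.

Consider observations $Y_i=F_i^{-1}(U_i)$, $1\le i\le n$, where the $F_i$ are continuous distribution functions and the $U_i$ are independent and uniform on $(0,1)$. Let $\Phi:\mathbb R^n\to[0,\infty]$ be nonrandom, convex, lower semicontinuous and not identically infinite. For $0<t<1$ put $\rho_t(y)=y(t-1\{y\le0\})$, and let $\hat\mu(t)$ be the minimizer of

$$x\mapsto\sum_{i=1}^n\rho_t(Y_i-x_i)+\Phi(x),\qquad x\in\mathbb R^n.$$

If there are several, take the one of least Euclidean length. This covers lasso, ridge, spline and shape-constrained quantile regression. In the *linear model* of Koenker and Bassett (1978), $\Phi$ is zero on the column space $L$ of an $n\times p$ matrix $X$ of rank $p$, and infinite elsewhere. The fitted probabilities

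$$T_i(t)=F_i(\hat\mu_i(t))$$

take the place of the uniform order statistics. Put

$$z(u,s)=1\{u<s\}-s+(1-s)1\{u=s\}.\tag{1}$$

For nonrandom weights with $\sum w_i^2=1$ and $\bar w=\max|w_i|$, define

$$\begin{aligned}\alpha_n(t)&=\sum w_i\,z(U_i,t),&\qquad \beta_n(t)&=-\sum w_i\,z(U_i,T_i(t)),\\ R_n(t)&=\alpha_n(t)+\beta_n(t),& V_n(t)&=\sum w_i^2\,|T_i(t)-t|.\end{aligned}\tag{2}$$

Thus $\alpha_n$ is the weighted empirical process. We call $\beta_n$ the quantile process and $R_n$ the Bahadur-Kiefer process. To see why, take the linear model with $w\in L$. Almost surely at most $p$ observations are fitted exactly, so the subgradient condition for $\hat\mu(t)$ gives

$$\Big|\beta_n(t)-\sum w_i(T_i(t)-t)\Big|\le p\bar w.\tag{3}$$

The difference comes entirely from the exactly fitted observations. Finally, fix a nondegenerate closed interval $J\subset[0,1]$, and write

$$J_n=J\cap\{k/(n+1):1\le k\le n\},\qquad \|f\|=\max_{t\in J_n}|f(t)|.$$

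In the one-sample case the $F_i$ are equal, $L$ consists of the constant vectors and $w_i=n^{-1/2}$. Then, at $t=k/(n+1)$,

$$\beta_n(t)=n^{-1/2}(n+1)\big(U_{(k)}-k/(n+1)\big).$$

So, up to negligible terms, $R_n$ is the process of Bahadur (1966), and for $J=[0,1]$ the main Bahadur-Kiefer theorem reads

$$\lim_{n\to\infty}\frac{\|R_n\|}{(\|V_n\|\log n)^{1/2}}=1\quad\text{a.s.}\tag{4}$$

Convergence in probability is Theorem 1A of Kiefer (1970). The almost sure upper bound is due to Shorack (1982) and the lower bound to Deheuvels and Mason (1990). Einmahl (1994) found an elementary proof of the lower bound.

Less is known in regression. For fixed $p$ there are exact rates at a single level (Arcones (1996)), upper bounds uniform in the level (Koenker and Portnoy (1987)) and Gaussian approximations (Portnoy (2012)). We know of no analogue of (4) for any $p>1$. For growing $p$, Welsh (1989), He and Shao (2000) and Belloni et al. (2019) give upper bounds on the remainder, which tend to zero only if $p^3/n$ does. He et al. (2023) reach $p^{8/3}/n\to0$ by smoothing the loss. For panels with individual intercepts, Chiang and Wu (2026) obtain a stochastic error of order $m^{-1/4}$, with $m$ observations per individual, whatever the number of individuals. Franguridi, Gafarov and Wüthrich (2020) correct the bias for fixed $p$. The bias in coverage when $p$ is large is studied by Gibbs, Cherian and Candès (2025).

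Our aim is to show that, with the centring in (1), Kiefer's square root relation between remainder and error does not depend on the dimension. The first result needs no further assumption. In almost sure statements the models for different $n$ are defined on one probability space, with no relation between them unless one is stated.

THEOREM 1. *For all $F_i$, $\Phi$, $w$ and $t$ as above, and $|\lambda|\le1/(4\bar w)$,*

$$ER_n(t)=0,\qquad ER_n(t)^2\le EV_n(t),\qquad E\exp\{\lambda R_n(t)-\lambda^2V_n(t)\}\le1.\tag{5}$$

*Moreover, almost surely for all large $n$,*

$$\|R_n\|\le6(\|V_n\|\log n)^{1/2}+16\,\bar w\log n.\tag{6}$$

The constant 1 in the mean square bound is best possible, since a nonrandom fit with all $T_i=s$ gives $ER_n(t)^2=|s-t|(1-|s-t|)$. It follows from (5) that $\beta_n(t)$ is asymptotically $N(0,t(1-t))$ as soon as $\bar w\to0$ and $EV_n(t)\to0$. No rate of consistency and no entropy condition is required.

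For the exact law we turn to the linear model. Let $\Pi$ be the orthogonal projection onto $L$, let $h_i=\Pi_{ii}$ be the leverages, and put $m=n/p$. Everything may depend on $n$, except $J$ and the $K\ge1$ and $J'$ below. We use three conditions.

(A) There is a relatively open interval $J'$ of $[0,1]$ containing $J$ with the following properties. The space $L$ contains the constant vectors and the vectors $\mu(t)=(F_i^{-1}(t))_{i\le n}$, $t\in J'\cap(0,1)$. Each $F_i$ is $K$-Lipschitz. On $J'\cap(0,1)$ each $F_i^{-1}$ has a derivative $q_i$ that is bounded by $K$ and $K$-Lipschitz.

(B) $\log m/\log\log n\to\infty$, $h_i=m^{-1+o(1)}$ uniformly in $i$, and $n\bar w^2=m^{o(1)}$.

(C) The $U_i$ and $q_i$ do not depend on $n$. The matrix $X$ is the upper left $n\times p_n$ block of a fixed array, where $p_n$ is nondecreasing and $p_{2n}=O(p_n)$. The vector $w$ is proportional to the first $n$ terms of a fixed sequence.

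Condition (A) admits heteroscedastic errors. It admits normal errors if $J\subset(0,1)$, and uniform errors for $J=[0,1]$. Condition (B) allows $p$ to be bounded, or of order $n^{0.99}$, or larger still. The design is restricted only through its leverages.

THEOREM 2. *In the linear model, under (A) and (B),*

$$\|V_n\|=(p/n)^{1/2+o(1)}\quad\text{a.s.},\tag{7}$$

$$\liminf_{n\to\infty}\frac{\|R_n\|}{(\|V_n\|\log(n/p))^{1/2}}\ge1\quad\text{a.s.},\tag{8}$$

*and*

$$\frac{\|R_n\|}{(\|V_n\|\log(n/p))^{1/2}}\to1\quad\text{in probability}.\tag{9}$$

*If (C) also holds, the convergence in (9) is almost sure.*

The case $p=1$ contains (4). Part (a) of the next result shows that the random normalization disappears when $p$ is large. Part (b) treats the customary linear Bahadur remainder.

COROLLARY. *Assume (A) and (B).*

*(a) Suppose that the $q_i$ are all equal, $1/2\in J$, $\max_i|mh_i-1|\to0$, $\bar w=O(n^{-1/2})$ and $p/\log n\to\infty$. Then, in probability, and almost surely under (C),*

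$$(n/p)^{1/4}(\log(n/p))^{-1/2}\,\|R_n\|\to(2\pi)^{-1/4}.\tag{10}$$

*(b) Suppose that $J\subset(0,1)$, $w\in L$ and $p\le n^{1/3-c}$ for some $c>0$. Then Theorem 2 also holds with $R_n$ replaced by*

$$R_n^*(t)=\alpha_n(t)+\sum w_i\,\frac{\hat\mu_i(t)-\mu_i(t)}{q_i(t)}.\tag{11}$$

The exponent $1/3$ in (b) cannot be raised, so the centring in (1) is needed. Take $p\to\infty$ groups of size $m$, each with its own intercept, with uniform errors and equal weights. As $t$ runs through $((k-1)/m,k/m)$, the fit stays fixed, while $R_n^*-R_n$ is linear in $t$ and changes by $pn^{-1/2}$. This dominates $\|R_n\|$ when $p\ge n^{1/3+c}$.

Our starting point is the observation of Koenker and Bassett (1978) that the fit is unchanged when observations move without crossing it. We turn this into an exact product identity, Lemma 1. The conditioning behind it is akin to the Markov property of stopping sets (Zuyev (1999)), which Baldin and Reiß (2016) used to estimate a volume without bias from the boundary points of a convex hull. The use of products in place of exponentials follows McLeish (1974). The plan of the lower bound is that of Einmahl (1994): freeze the shift on a coarse grid, condition, and combine negative dependence with Kolmogorov's inequality. Lemma 1 is what permits this when $p$ is large.

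We shall use the following facts. In Facts 1–3, $S$ is a finite sum of independent centred variables bounded in absolute value by $b$, and $\sigma^2=ES^2$.

FACT 1 (Bernstein). For $y>0$, $P(|S|\ge y)\le2\exp\{-y^2/(2\sigma^2+2by/3)\}$.

FACT 2 (Kolmogorov (1929)). For every $\varepsilon>0$ there are $K_1,K_2>0$, depending only on $\varepsilon$, such that $P(S>y\sigma)\ge\exp\{-(1+\varepsilon)y^2/2\}$ whenever $K_1\le y\le K_2\sigma/b$.

FACT 3 (a consequence of Goldstein (2010)). $\big|E|S|-(2/\pi)^{1/2}\sigma\big|\le b$.

FACT 4 (Joag-Dev and Proschan (1983)). Let $\xi_i$ be independent random variables and $c_i$ real numbers. For each $i$ let $I_{i1},\dots,I_{iN}$ be disjoint intervals. Then the sums $S_k=\sum_ic_i1\{\xi_i\in I_{ik}\}$ are negatively associated. In particular,

$$P(S_1\le y_1,\dots,S_N\le y_N)\le\prod_kP(S_k\le y_k).$$

FACT 5 (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12). Let $A$ be an interval. Let $\phi_i(0,u)=0$ and $|\phi_i(x,u)-\phi_i(x',u)|\le1_A(u)|x-x'|$. For bounded $\Theta\subset\mathbb R^n$, $k\ge1$ and independent random signs $\epsilon_i$, independent of the $U_i$,

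$$E\sup_{x\in\Theta}\Big|\sum\big(\phi_i(x_i,U_i)-E\phi_i(x_i,U_i)\big)\Big|^k\le4^kE\sup_{x\in\Theta}\Big|\sum\epsilon_i1_A(U_i)x_i\Big|^k.$$

FACT 6 (Talagrand (1996)). Let $g$ be a convex 1-Lipschitz function of independent variables, each confined to an interval of length one. Then $P(|g-Eg|\ge y)\le K_3\exp(-y^2/K_3)$ for an absolute constant $K_3$.

Call a Borel map $T:(0,1)^n\to[0,1]^n$ *stable* if $T(u')=T(u)$ whenever, for every $i$, the numbers $u_i'-T_i(u)$ and $u_i-T_i(u)$ have the same sign ($-$, $0$ or $+$). We write $T_i$ for $T_i(U_1,\dots,U_n)$.

Call a bounded Borel function $y(u,s)$ on $(0,1)\times[0,1]$ a *score* if

- $\int_0^1y(u,s)\,du=0$ for every $s$;
- $G(s)=\int_0^sy(u,s)\,du$ is Lipschitz, and $y(s,s)=G'(s)$ for almost every $s$.

Scores form a linear space. Every bounded centred function of $u$ alone is a score. So is $z$, for which $G(s)=s(1-s)$; this is the reason for the last term in (1).

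LEMMA 1. *If $T$ is stable and $y_1,\dots,y_n$ are scores, then*

$$E\prod_{i=1}^n\big(1+y_i(U_i,T_i)\big)=1.\tag{12}$$

PROOF. Let $C_i$ be whichever of $(0,T_i)$, $\{T_i\}$ and $(T_i,1)$ contains $U_i$. By stability, $T$ is constant on the cell $C=\prod C_i$, and the cells partition the cube.

Fix a set $I$ of indices and the values $U_i$, $i\in I$. The points at which $\{i:U_i=T_i\}=I$ then form a disjoint, hence countable, union of open boxes in the remaining coordinates. By Fubini's theorem, the expectation of a bounded function is therefore unchanged if we first average it over $C$, using the product of the uniform laws on the $C_i$.

Put $g_i=G_i'$, so that $\int_0^1g_i=0$. Almost surely, $y_i(\cdot,T_i)$ and $g_i$ have the same average over $C_i$. In the three cases this average is $G_i(T_i)/T_i$, $g_i(T_i)$ and $-G_i(T_i)/(1-T_i)$, respectively. Hence the left side of (12) equals $E\prod(1+g_i(U_i))=1$. $\square$

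Multiplying the scores by constants and comparing coefficients in (12), we see that the variables $y_i(U_i,T_i)$ are centred and uncorrelated.

LEMMA 2. *Let $T$ be stable, $t_i\in[0,1]$ and $|w_i|\le\bar w$. Put*

$$Z=\sum w_i\big(z(U_i,T_i)-z(U_i,t_i)\big),\qquad V=\sum w_i^2|T_i-t_i|.$$

*Then $EZ=0$, $EZ^2\le EV$, and*

$$E\exp(\lambda Z-\lambda^2V)\le1\quad\text{for }|\lambda|\le1/(4\bar w).\tag{13}$$

PROOF. Fix $t$, and put $d=|s-t|$ and $x(u,s)=z(u,s)-z(u,t)$. Then $x$ is a score, $|x|\le1$ and $\int_0^1x^2\,du=d(1-d)$. For $u\ne s$ define

$$y(u,s)=x(u,s)^2-d+\begin{cases}d^2\,1\{u<s\}/s,&s>t,\\ d^2\,1\{u>s\}/(1-s),&s<t,\end{cases}$$

and let $y(u,t)=0$. Then $\int_0^1y\,du=0$. Also $G(s)=(1-s)d(1-d)$ for $s\ge t$, and $G(s)=-sd(1-d)$ for $s\le t$. Setting $y(s,s)=G'(s)$ for $s\ne t$ makes $y$ a score.

Let $r=1-s$ if $s>t$, and $r=s$ if $s<t$. Then

$$d+y(s,s)=r-2rd+d^2\ge(r-d)^2=x(s,s)^2.$$

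Thus $x^2\le d+y$ on the diagonal as well as off it. Write $x_i,y_i,d_i$ for these functions with $t=t_i$, evaluated at $(U_i,T_i)$. By Lemma 1, $EZ=0$ and

$$EZ^2=\sum w_i^2Ex_i^2\le\sum w_i^2Ed_i=EV.$$

For $|a|\le1/4$ we have $e^{ax}\le1+ax+\frac35a^2x^2$. Therefore

$$1+ax+\tfrac35a^2y\ge e^{ax}-\tfrac35a^2d\ge e^{ax}\big(1-\tfrac45a^2d\big)\ge\exp(ax-a^2d).$$

Take $a=\lambda w_i$, multiply over $i$ and apply (12). This gives (13). $\square$

We record a consequence of (13) that holds for any $Z$ and $V$ satisfying it with $0\le V\le4n\bar w^2$. For $x\ge1$,

$$P\big(|Z|>3(Vx)^{1/2}+4\bar wx\big)\le2(n+1)e^{-x}.\tag{14}$$

Indeed, put $\lambda_j=2^{-j}/(4\bar w)$, $0\le j\le n$. By Markov's inequality, outside an event of the stated probability, $|Z|\le\lambda_jV+x/\lambda_j$ for all $j$. Now choose the smallest $j$ with $\lambda_j^2V\le x$.

PROOF OF THEOREM 1. We show that $(T_i(t))_{i\le n}$ is stable. Move the $U_i$ without changing the signs of $U_i-T_i(t)$. If $U_i=T_i(t)$, then $Y_i$ does not move. Otherwise $Y_i$ stays strictly on the same side of $\hat\mu_i(t)$. So, in a neighbourhood of $\hat\mu(t)$, the new criterion differs from the old one by a constant.

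By convexity $\hat\mu(t)$ minimizes the new criterion, and the two sets of minimizers agree near $\hat\mu(t)$. Thus $\hat\mu(t)$ is locally the shortest element of the new set. That set is convex, so $\hat\mu(t)$ is its shortest element. This proves stability.

Now (5) is Lemma 2. For (6), apply (14) with $x=4\log n$ at each of the at most $n$ levels, and use the Borel-Cantelli lemma. $\square$

From here on we assume (A) and (B), and $n$ is large. Call an event *likely* if its complement has probability $O(n^{-k})$ for every $k$. Write $a\lesssim b$ if $a\le m^{o(1)}b$ is likely, with a nonrandom $o(1)$. All such statements are uniform in the indices, levels and intervals involved. They therefore hold simultaneously for polynomially many choices, and almost surely for large $n$.

By (B), every power of $\log n$ is $m^{o(1)}$. Hence Fact 1 gives $|S|\lesssim\sigma+b$, and (14) gives $|Z|\lesssim V^{1/2}+\bar w$. We write $|x|_1$ and $|x|_2$ for the usual norms on $\mathbb R^n$.

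PROOF OF (7). For $t\in J'\cap(0,1)$ put $\tau=t(1-t)$, $\psi_i(t)=t-1\{U_i\le t\}$ and

$$D(t)=\operatorname{diag}(1/q_i(t)),\qquad M(t)=X(X^\top D(t)X)^{-1}X^\top,$$

$$\ell(t)=M(t)\psi(t),\qquad\delta(t)=D(t)\ell(t),\qquad v(t)=\sum w_i^2|\delta_i(t)|.$$

Since $1/K\le q_i\le K$, the matrix $M(t)$ vanishes on $L^\perp$ and has its eigenvalues on $L$ in $[1/K,K]$. So $|M_{ij}|\le K(h_ih_j)^{1/2}$, and the squared length of the $i$th row lies between $h_i/K^2$ and $K^2h_i$. The $i$th row of $M(t)-M(s)=M(t)(D(s)-D(t))M(s)$ has length $O(h_i^{1/2}|t-s|)$. Fact 1 now yields

$$|\ell_i(t)|+|\delta_i(t)|\lesssim(\tau/m)^{1/2}+1/m,\qquad|\delta_i(t)-\delta_i(s)|\lesssim(|t-s|/m)^{1/2}+1/m.\tag{15}$$

Choose a nonrandom $B=m^{-1/2+o(1)}\ge m^{-1/2}$ such that $\max_i(|\ell_i(t)|+|\delta_i(t)|)\le B\tau^{1/2}$ is likely whenever $\tau\ge1/m$.

Next let $A$ be an interval of length $|A|\ge1/m$, let $\phi_i$ be as in Fact 5, and let $r>0$. Then

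$$\sup_{x\in L,\ |x|_1\le r}\Big|\sum\big(\phi_i(x_i,U_i)-E\phi_i(x_i,U_i)\big)\Big|\lesssim r(|A|/m)^{1/2}.\tag{16}$$

To see this, note that for such $x$

$$\Big|\sum_i\epsilon_i1_A(U_i)x_i\Big|\le r\max_j\Big|\sum_i\Pi_{ji}\epsilon_i1_A(U_i)\Big|.$$

Each inner sum has variance at most $|A|h_j$ and terms bounded by $\max h_i$. By Fact 1, for $k=\lceil(\log n)^2\rceil$ the $L^k$ norm of the maximum is at most $m^{o(1)}(|A|/m)^{1/2}$. Fact 5 and Markov's inequality give (16).

Put $\eta=m^{-3/5}$. We claim that, for $t\in J$ with $\tau\ge m^{-11/20}$,

$$\sum|T_i(t)-t-\delta_i(t)|\lesssim n\eta,\qquad\text{and hence}\qquad|V_n(t)-v(t)|\lesssim\eta.\tag{17}$$

Drop $t$ from the notation. Put $e_i=Y_i-\mu_i$ and $b=\min(2B,\tau/(2K))$. Then $\eta\le b/2$, and it is likely that $\max|\ell_i|\le b/2$. By (A),

$$F_i(\mu_i+x)=t+x/q_i+O(b^2)\quad\text{for }|x|\le b.$$

The vector $\hat\mu-\mu$ minimizes over $L$ the convex function

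$$\Lambda(x)=\sum\big(\rho_t(e_i-x_i)-\rho_t(e_i)\big)=-\sum\psi_ix_i+\sum\kappa_i(x_i),$$

where $\kappa_i(x)=\int_0^x(1\{e_i\le y\}-1\{e_i\le0\})\,dy\ge0$. Let $\phi_i(x)=\kappa_i(x)1\{|e_i|\le b\}$. Then $\kappa_i\ge\phi_i$, with equality on $[-b,b]$. The function $k_i(x)=E\phi_i(x)$ has derivative $[x]_b/q_i+O(b^2)$, where $[x]_b$ is $x$ truncated to $[-b,b]$.

Suppose that $|\hat\mu-\mu-\ell|_1>n\eta$. By convexity there is a $\Delta\in L$ with $|\Delta|_1=n\eta$ and $\Lambda(\ell+\Delta)\le\Lambda(\ell)$. The definition of $\ell$ gives $\sum\psi_i\Delta_i=\sum\ell_i\Delta_i/q_i$. Hence

$$0\ge\sum\big(\phi_i(\ell_i+\Delta_i)-\phi_i(\ell_i)-\ell_i\Delta_i/q_i\big).$$

Apply (16) with $A=[t-Kb,t+Kb]$ and $r=nb$. It shows that replacing each $\phi_i$ by $k_i$ changes this sum by $\lesssim nm^{-5/4}$. After the replacement, the $i$th term is at least

$$K^{-1}\int_0^{|\Delta_i|}\min(y,\eta)\,dy-O(b^2|\Delta_i|)\ge K^{-1}\big(\eta|\Delta_i|-\eta^2/2\big)-O(b^2|\Delta_i|).$$

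These bounds add up to $(1+o(1))nm^{-6/5}/(2K)$, a contradiction. So $|\hat\mu-\mu-\ell|_1\le n\eta$ is likely. Since

$$|T_i-t-\delta_i|\le K|\hat\mu_i-\mu_i-\ell_i|+O(b^2),$$

(17) follows.

For the remaining levels we have

$$V_n(t)\lesssim m^{-11/20}\quad\text{if }\tau<m^{-11/20}.\tag{18}$$

By symmetry assume $t\le1/2$. Since $L$ contains the constants, at most $nt$ residuals are negative. At most $p$ are zero. Let $Z$ and $V$ be as in Lemma 2, with unit weights and $t_i=t$. From (1) and $z(U_i,t)\ge-t$ we get $\sum T_i\le2nt+p+|Z|$. Thus $V\le3nt+p+|Z|$, while $|Z|\lesssim V^{1/2}+1$. It follows that $V\lesssim nt+p$, which gives (18).

Together, (15), (17) and (18) yield $\|V_n\|\lesssim m^{-1/2}$.

For the reverse bound put $N=\lceil(\log n)^2\rceil$. In a fixed compact subinterval of $J\cap(0,1)$, choose disjoint intervals $I_1,\dots,I_N$ with a common length of order $1/N$ and with midpoints $s_j\in J_n$. Put

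$$\varsigma_{ij}^2=\sum_lM_{il}(s_j)^2\,1\{U_l\in I_j\},\qquad\varsigma_j=\sum_iw_i^2\varsigma_{ij}/q_i(s_j).$$

The mean of $\varsigma_{ij}^2$ is of order $h_i/N$, and by Fact 1 its deviation from the mean is $\lesssim m^{-3/2}$. Hence $m^{-1/2}\lesssim\varsigma_j$.

For each $l$, condition on the index of the interval $I_j$ containing $U_l$, or on $U_l$ itself if there is none. Then $\psi(s_j)=x_j+\xi_j/2$, where $x_j$ is known. The vector $\xi_j$ has independent random signs in the coordinates $l$ with $U_l\in I_j$, and zeros elsewhere. The vectors $\xi_1,\dots,\xi_N$ are independent.

Write $v(s_j)=\nu_j(\psi(s_j))$, where $\nu_j$ is a seminorm. The inequalities of Khintchine and Minkowski give, conditionally,

$$E\nu_j(\xi_j)\ge3^{-1/2}\varsigma_j,\qquad E\nu_j(\xi_j)^2\le\varsigma_j^2.$$

By the Paley-Zygmund inequality, $\nu_j(\xi_j)\ge\varsigma_j/4$ with probability at least $1/12$. The two variables $\nu_j(x_j\pm\xi_j/2)$ have the same law, and one of them is at least $\nu_j(\xi_j)/2$. So the independent events $v(s_j)\ge\varsigma_j/8$ each have probability at least $1/24$, and it is likely that one of them occurs. By (17), $m^{-1/2}\lesssim\|V_n\|$. This proves (7). $\square$

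PROOF OF (8). Fix $\varepsilon\in(0,1/20)$, and put

$$\gamma=m^{-\varepsilon},\qquad\theta=(\gamma/m)^{1/2},\qquad J^*=J\cap[2\gamma,1-2\gamma].$$

By the proof of (7), any quantity that is $\lesssim\theta$ is negligible compared with $\|V_n\|$. From (15), (17), (18) and Theorem 1,

$$V_n(t)\lesssim\theta,\qquad|R_n(t)|\lesssim\theta^{1/2}\qquad\text{for }t\in J_n\setminus J^*.\tag{19}$$

Cover $J^*$ by $O(1/\gamma)$ closed intervals $A^\circ\subset J^*$ of length $\gamma/2$. Let $A=(a,a+\gamma)$ have the same centre as $A^\circ$. Let $\mathcal H_A$ be the $\sigma$-field generated by the set $I_A=\{i:U_i\in A\}$ and by the $U_i$ with $i\notin I_A$. Note that $\delta(a)$ is $\mathcal H_A$-measurable. Let $H$ be the uniform distribution function on $A$, and define

$$\tilde z(u,s)=1_A(u)\,z(H(u),H(s)),\qquad S_A(t)=\sum w_i\big(\tilde z(U_i,t+\delta_i(a))-\tilde z(U_i,t)\big).$$

We first show that

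$$|R_n(t)+S_A(t)|\lesssim\theta^{1/2}\qquad\text{for }t\in J_n\cap A^\circ.\tag{20}$$

The function $\tilde z$ is a score, with $G=\gamma H(1-H)$. Hence so is

$$y(u,s)=z(u,s)-z(u,t)-\tilde z(u,s)+\tilde z(u,t),$$

and $|y|\le2$. Writing $T_i=T_i(t)$, we have

$$-R_n(t)-S_A(t)=\sum w_iy(U_i,T_i)+\sum w_i\big(\tilde z(U_i,T_i)-\tilde z(U_i,t+\delta_i(a))\big).\tag{21}$$

Consider the first sum. Let $u\notin\{s,t\}$. If $s\in A$, the indicators cancel and $y(u,s)=(s-t)(1_A(u)/\gamma-1)$. If $s\notin A$, then $|s-t|\ge\gamma/4$. In both cases $|y(u,s)|\le8\min(1,|s-t|/\gamma)$. At most $p$ indices have $U_i=T_i$. Therefore, by (15) and (17),

$$\sum w_i^2y(U_i,T_i)^2\lesssim m^{-1}\gamma^{-2}+\eta/\gamma+p/n\lesssim\theta.$$

Since $1+x\ge\exp(x-x^2)$ for $|x|\le1/2$, Lemma 1 shows that (13) holds with $Z=\sum w_iy(U_i,T_i)$ and $V=\sum w_i^2y(U_i,T_i)^2$. By (14), the first sum in (21) is $\lesssim\theta^{1/2}$ in absolute value.

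For the second sum, condition on $\mathcal H_A$. The variables $H(U_i)$, $i\in I_A$, are then independent and uniform, and $(H(T_i))_{i\in I_A}$ is a stable function of them. Lemma 2 applies with $t_i=H(t+\delta_i(a))$. By Fact 1, $\sum_{i\in I_A}w_i^2\lesssim\gamma$. So the corresponding $V$ is at most

$$\gamma^{-1}\bar w^2\sum_i|T_i-t-\delta_i(t)|+\gamma^{-1}\max_i|\delta_i(t)-\delta_i(a)|\sum_{i\in I_A}w_i^2\lesssim\eta/\gamma+\theta\lesssim\theta.$$

Another application of (14) completes the proof of (20).

Now work on the likely, $\mathcal H_A$-measurable event $\max|\delta_i(a)|\le B$, and write $\delta_i=\delta_i(a)$. Let $I_i(t)$ be the interval with endpoints $t$ and $t+\delta_i$. For $t\in A^\circ$ it lies in $A$, and almost surely

$$S_A(t)=\sum_{i\in I_A}w_i\operatorname{sgn}(\delta_i)\big(1\{U_i\in I_i(t)\}-|\delta_i|/\gamma\big).$$

Given $\mathcal H_A$, this is a sum of independent centred variables bounded by $\bar w$. Its variance,

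$$\sigma_A^2=\sum_{i\in I_A}w_i^2\,\frac{|\delta_i|}{\gamma}\Big(1-\frac{|\delta_i|}{\gamma}\Big),$$

does not depend on $t$. Apply (16) with $r=nB$ and $\phi_i(x,u)=w_i^2|x|1_A(u)/(K\bar w^2q_i(a))$, and evaluate at $x=\ell(a)$. This gives $|\sigma_A^2-v(a)|\lesssim m^{-1}\gamma^{-2}$. With (15) and (17) we obtain

$$|\sigma_A^2-v(a)|+|\sigma_A^2-V_n(t)|\lesssim\theta\qquad\text{for }t\in J_n\cap A^\circ.\tag{22}$$

Choose nonrandom points $t_1,\dots,t_N$ in $J_n\cap A^\circ$, more than $2B$ apart, where now $N\ge m^{1/2-2\varepsilon}$. For each $i$ the intervals $I_i(t_k)$, $k\le N$, are disjoint. Put $y=((1-8\varepsilon)\log m)^{1/2}$. On the further event $\sigma_A\ge m^{-1/4-\varepsilon}$, the ratio $\sigma_A/\bar w$ exceeds a positive power of $m$. So Fact 2 applies, and

$$P(S_A(t_k)>y\sigma_A\mid\mathcal H_A)\ge m^{-1/2+3\varepsilon}.$$

By Fact 4,

$$P\big(\max_kS_A(t_k)\le y\sigma_A\mid\mathcal H_A\big)\le(1-m^{-1/2+3\varepsilon})^N\le\exp(-m^\varepsilon).$$

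By (B), the last bound is $O(n^{-k})$ for every $k$. It is thus likely that $\max_kS_A(t_k)>y\sigma_A$ for every $A$ with $\sigma_A\ge m^{-1/4-\varepsilon}$.

By (19) and (7), almost surely for large $n$ the maximum of $V_n$ is attained in some $A^\circ$. For this $A$, (22) gives $\sigma_A^2=(1+o(1))\|V_n\|$. By (20), the lower limit in (8) is at least $(1-8\varepsilon)^{1/2}$. Let $\varepsilon\downarrow0$. $\square$

PROOF OF (9). We keep the notation of the last proof; only the upper bound remains. In each $A^\circ$ choose a net of mesh $m^{-1/2-\varepsilon}$, with $O(m^{1/2+\varepsilon})$ points in all. If $t,t'\in A^\circ$ and $|t-t'|\le m^{-1/2-\varepsilon}$, the conditional variance of $S_A(t)-S_A(t')$ is at most

$$2|t-t'|\gamma^{-1}\sum_{i\in I_A}w_i^2\lesssim\theta.$$

Fact 1, (19) and (20) now show that it is likely that

$$\|R_n\|\le\max_A\max_{t\in\text{net}}|S_A(t)|+m^{o(1)}\theta^{1/2}.\tag{23}$$

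Let $\Omega_n$ be the event that, for some $A$ and some point $t$ of its net,

$$|S_A(t)|>\max(\sigma_A,m^{-1/4-\varepsilon})\,((1+12\varepsilon)\log m)^{1/2}.$$

Applying Fact 1 conditionally on $\mathcal H_A$, we find

$$P\Omega_n\le m^{1/2+\varepsilon-(1+12\varepsilon)/2+o(1)}\le m^{-4\varepsilon}.\tag{24}$$

Outside $\Omega_n$ and the complement of a likely event, (22) and (23) bound the ratio in (9) by $(1+12\varepsilon)^{1/2}+o(1)$. As $\varepsilon$ is arbitrary, this and (8) prove convergence in probability.

Now assume (C). On $2^k\le n<2^{k+1}$, $m$ varies only by a bounded factor. We may therefore use, for all these $n$, the same $\gamma$, intervals and nets as for $n=2^k$. Split this range into $O(\gamma^{-3})$ blocks, on each of which $\lfloor\gamma^{-3}\log(np_n)\rfloor$ is constant. Since $m^\varepsilon\ge k^2$ eventually, (24) is summable over the last elements of the blocks. Hence, almost surely, $\Omega_{n'}$ occurs for only finitely many last elements $n'$.

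It remains to compare $n$ with the last element $n'$ of its block. Use primes for objects belonging to $n'$, and pad those belonging to $n$ with zeros. We have $n'-n=O(\gamma^3n)$ and $p'-p=O(\gamma^3p)$. Therefore

$$|w-w'|_2^2\le2\sum_{i>n}w_i'^2\lesssim\gamma^3.$$

At level $a$, write $\delta=D^{1/2}\Gamma D^{-1/2}\psi$, where $\Gamma$ is the orthogonal projection onto $D^{1/2}L$. Define $\Gamma'$ likewise. Let $\Gamma''$ project onto the space obtained from the range of $\Gamma'$ by setting the coordinates $i>n$ to zero. This space contains the range of $\Gamma$, with codimension at most $p'-p$. Also $\operatorname{tr}(\Gamma''\Gamma')=\sum_{i\le n}\Gamma'_{ii}$. Consequently

$$\sum_{i,j}(\Gamma_{ij}-\Gamma'_{ij})^2=p+p'-2\operatorname{tr}(\Gamma\Gamma')\le p'-p+2\sum_{i>n}\Gamma'_{ii}\lesssim\gamma^3p.$$

Fact 1 for each coordinate, followed by the Cauchy-Schwarz inequality, gives

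$$\sum|\delta_i-\delta_i'|\lesssim n(\gamma^3/m)^{1/2}.$$

These estimates imply $|v(a)-v'(a)|\lesssim\theta$. They also show that, given $\mathcal H_A'$, the variance of $S_A(t)-S_A'(t)$ is at most

$$2\gamma^{-1}\sum\big((w_i-w_i')^2|\delta_i|+w_i'^2|\delta_i-\delta_i'|\big)\lesssim\theta.$$

By Fact 1, $|S_A(t)-S_A'(t)|\lesssim\theta^{1/2}$ at all net points. Combine this with (22), (23) and the fact that $\Omega_{n'}$ eventually does not occur. Almost surely, the upper limit of the ratio in (9) is at most $(1+12\varepsilon)^{1/2}$. Letting $\varepsilon\downarrow0$ completes the proof of Theorem 2. $\square$

PROOF OF THE COROLLARY. (a) Here $\delta(t)=\Pi\psi(t)$. By Fact 3, uniformly in $t$,

$$Ev(t)=(2\tau/\pi)^{1/2}\sum w_i^2h_i^{1/2}+O(1/m).$$

As a function of $\psi(t)$, $v(t)$ is convex and $\bar w$-Lipschitz. By Fact 6, almost surely

$$\|v-Ev\|=O((\log n/n)^{1/2})=o(m^{-1/2}).$$

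With (17) and (18) this gives $(2\pi m)^{1/2}\|V_n\|\to1$ almost surely. Now (10) follows from Theorem 2.

(b) Put $r=m^{c/8}p^{1/2}$, and consider $x\in L$ with $|x|_2=r$. Then $\max|x_i|\le r\max h_i^{1/2}\to0$, so (A) gives $E\Lambda(x)\ge r^2/(2K)$. Apply (16) with $A=(0,1)$ and radius $n^{1/2}r$. It gives $|\Lambda(x)-E\Lambda(x)|\lesssim rp^{1/2}$, uniformly over these $x$. It is therefore likely that $\Lambda>0$ on the whole sphere, and then $|\hat\mu(t)-\mu(t)|_2\le r$ by convexity.

In that case

$$T_i(t)-t=\frac{\hat\mu_i(t)-\mu_i(t)}{q_i(t)}+O\big((\hat\mu_i(t)-\mu_i(t))^2\big).$$

By (3),

$$\|R_n^*-R_n\|\lesssim\bar w(p+r^2)\lesssim m^{-1/4}n^{-c/2},$$

which is negligible by (7). $\square$
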